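\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf Superlinear convergence of Kaczmarz-type algorithms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{0.5cm}
\noindent{\bf Abstract.}
In this paper we ask whether a Kaczmarz iteration that never reaches the
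solution can approach it faster than linearly. The answer depends on the
transcendence degree $t$ of the field generated by the matrix entries. If
$t=0$ it cannot, whatever the control, the right hand side and the initial
approximation. If $t=1$ the error is at least $\exp(-Ck^2)$ for infinitely
many $k$, and under the random control it is almost surely at least
$\exp(-Ck\log k)$ for infinitely many $k$. Both exponents are sharp up to an
arbitrarily slowly growing factor. If $t=2$ there is no restriction: for every
prescribed rate there is a $4\times3$ matrix on which the random Kaczmarz
algorithm almost surely attains this rate, without terminating, from almost
every initial approximation. Every rate is also attained by an almost cyclic
control and, for a $5\times4$ matrix and a suitable initial approximation, by
the maximal residual control. We give corresponding results for the extended
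algorithms.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{intro}

Kaczmarz's algorithm \cite{kacz} solves a consistent linear system $Ax=b$ by
projecting the current approximation onto the hyperplane of one equation at a
time. Its versions differ in the control, that is, in the order of the
equations. Tanabe \cite{tanabe} analysed complete sweeps through the system
(the Kaczmarz--Tanabe algorithm, KT). The single projection versions include
the almost cyclic algorithm (ACK, see \cite{cz}), the maximal residual
algorithm (MRK, \cite{ansorge}) and the random algorithm (RK, \cite{sv}). They
have extensions to inconsistent least squares problems, denoted by EKT, ACEK,
MREK and REK \cite{popa95,pp,zf}.

Popa \cite{popa} examined all these algorithms on the usual scale of rates:
sublinear, linear, superlinear, and of order $p>1$. The estimates proved or
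collected there bound each error from above by a geometric sequence. They do
not say whether the faster classes of the scale ever occur. The lower bounds
known to us do not decide this either, since they concern the mean square
error \cite[Section 3.1]{sv} or worst-case instances \cite{yd}. Of course an
iteration may reach the solution in finitely many steps, for instance when the
rows are orthogonal. So the question is the following.
\begin{quote}
{\em Can a Kaczmarz iteration converge superlinearly without terminating, and
if so, how fast?}
\end{quote}

We show that it can, and that the limits on its speed are arithmetic. Let
$t(A)$ be the transcendence degree over $\Q$ of the field generated by the
entries of $A$. The table gives the largest order of growth that
$\log(1/\|x^k-x^*\|)$ can sustain for all large $k$ in a run that does not
terminate.
\begin{center}
\begin{tabular}{l|ccc}
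 & $t(A)=0$ & $t(A)=1$ & $t(A)=2$\\ \hline
arbitrary or almost cyclic control & $k$ & $k^2$ & no limit\\
random control, almost surely & $k$ & $k\log k$ & no limit
\end{tabular}
\end{center}
The middle column is attained up to a factor that tends to infinity as slowly
as we wish. The last column also holds for MRK, where the control cannot be
chosen. In particular ACK, RK and MRK can all converge with any order $p>1$,
but none of them is superlinear on a rational matrix unless it terminates.

We have not found this question in the literature on projection methods. The
closest work concerns general matrix products. Morris \cite{morris} studied
the lower spectral radius of a pair formed by a rank one matrix and a
rotation, through the small values of $a\cos k\alpha+b\sin k\alpha$. The same
expression appears in our Lemma~\ref{two}. Duarte, Dur\~aes, Graxinha and
Klein \cite{ddgk} studied when random products of $2\times2$ matrices with a
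singular factor have Lyapunov exponent $-\infty$. These results are about
exponential growth rates. Here we determine the possible speeds beyond the
exponential scale, and our factors must be projections onto hyperplanes. There
is also an analogy with iterated function systems, where algebraic parameters
force exponential separation or exact overlaps \cite{hochman}, while two free
parameters allow arbitrarily small nonzero gaps \cite{baker} (see also
\cite{bk}). Our number theoretic tools are classical: Liouville's norm
argument, Gelfond's transcendence criterion and Khintchine's construction of
singular systems. Greedy iterations were studied as dynamical systems on the
directions of the error in \cite{dma}, and we take the same view of MRK.

Section~\ref{prelim} contains the definitions and two facts from Diophantine
approximation. Section~\ref{consistent} treats consistent systems. There we
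first prove the lower bounds, then construct the examples for ACK and RK, and
finally the example for MRK. Section~\ref{inconsistent} deals with the
extended algorithms, and Section~\ref{final} states what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{prelim}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm
of a matrix, and arithmetic is exact.

\begin{definition}
A sequence of errors $(e^k)_{k\ge0}$ {\bf terminates} if $e^k=0$ for some $k$.
It converges {\bf exactly linearly} if $q_1^k\le\|e^k\|\le q_2^k$ for some
$0<q_1\le q_2<1$ and all large $k$. It converges {\bf superlinearly} if
$\|e^k\|^{1/k}\to0$, and with {\bf order at least $p>1$} if
$\|e^k\|\le\exp(-cp^k)$ for some $c>0$ and all large $k$.
\end{definition}

As in \cite{popa}, the rates thus refer to bounds for the errors, not to the
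quotients of consecutive errors (see 5.1 below).

Let $A$ be a real $m\times n$ matrix with nonzero rows $A_i$, and let
$b\in\cR(A)$. We put $a_i=A_i/\|A_i\|$ and $P_i=I-a_ia_i^T$. A {\em control}
is any sequence $(i_k)_{k\ge0}$ of row indices. The Kaczmarz iteration is
\[
x^{k+1}=x^k-\frac{\ip{x^k}{A_{i_k}}-b_{i_k}}{\|A_{i_k}\|^2}A_{i_k}.
\]
If $x^*$ is the solution nearest to $x^0$, the errors $e^k=x^k-x^*$ satisfy
\begin{equation}\label{err}
e^k\in\cR(A^T),\qquad e^{k+1}=P_{i_k}e^k .
\end{equation}
In ACK every $\Gamma$ consecutive terms of the control contain all the
indices, for some fixed $\Gamma$. In MRK the index $i_k$ maximizes
$|\ip{x^k}{A_i}-b_i|=|\ip{e^k}{A_i}|$. In RK the indices are independent and
$i$ has probability $\|A_i\|^2/\|A\|_F^2$. One iteration of KT applies the
fixed matrix $Q=P_1\cdots P_m$ to the error.

\begin{remark}\label{upper}
For each of these algorithms $\|e^k\|\le q_2^k$ for some $q_2<1$ and all large
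$k$. For KT and MRK see \cite{popa,ansorge}. For ACK it follows from the bound
$C\delta^{\lfloor k/\Gamma\rfloor}$, $\delta<1$, of \cite{popa}. For RK it
holds almost surely, by the mean square estimate of \cite{sv} on $\cR(A^T)$,
Markov's inequality and the Borel--Cantelli lemma.
\end{remark}

A {\em word} is a finite sequence $w=(j_1,\dots,j_s)$ of indices, and
$P_w=P_{j_s}\cdots P_{j_1}$. We write $w^N$ for $w$ repeated $N$ times. The
{\em orthogonality graph} \cite{nutini} of $A$ joins $i\ne j$ when
$\ip{a_i}{a_j}\ne0$. Let $\gamma$ be the least nonzero value of
$|\ip{a_i}{a_j}|$, $1\le i,j\le m$. If $e\perp a_j$ then
$\ip{e}{a_i}=\ip{e}{P_ja_i}$, and $\|P_ja_i\|^2=1-\ip{a_i}{a_j}^2$. Hence
\begin{equation}\label{cos}
e\perp a_j\quad\Longrightarrow\quad \|P_ie\|\ge|\ip{a_i}{a_j}|\,\|e\| .
\end{equation}

We use the following special case of Gelfond's criterion \cite{gelfond}, in
the sharpened form of \cite{brownawell}.

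\begin{theorem}\label{gel}
Let $\theta$ be transcendental and $c\ge1$. There is a constant $C$ such that,
for infinitely many $\ell\in\N$, every nonzero $R\in\Z[X]$ with degree at most
$c\ell$ and coefficients of modulus at most $\exp(c\ell)$ satisfies
$|R(\theta)|\ge\exp(-C\ell^2)$.
\end{theorem}

The next lemma is a form of Khintchine's construction \cite{khin} (see also
\cite{cassels}). We include its short proof.

\begin{lemma}\label{kh}
Let $U\subset\R^2$ be open and nonempty, and let $\psi:\N\to(0,\infty)$. There
are $(\alpha,\beta)\in U$ and positive integers $k_j$ with $k_{j+1}\ge8k_j$
such that
\begin{equation}\label{khin}
0<|\cos(k_j\alpha+\beta)|<\psi(k_{j+1}),\qquad j\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
The set $Z_k=\{(\alpha,\beta):\cos(k\alpha+\beta)=0\}$ is a union of parallel
lines. Take an open disc $D_1$ with closure in $U$, and $k_1$ so large that
$Z_{k_1}$ meets $D_1$. Suppose that an open disc $D_j$ meets $Z_{k_j}$. Along
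a segment of $D_j\cap Z_{k_j}$ we have
$k\alpha+\beta=(k-k_j)\alpha+\text{const}$, so the segment meets $Z_{k_{j+1}}$
for some $k_{j+1}\ge8k_j$. Moving slightly along $Z_{k_{j+1}}$ from the
crossing, we reach a point of $D_j$ where the $j$-th condition \eqref{khin}
holds. Let $D_{j+1}$ be a disc around this point, so small that its closure
lies in $D_j$ and the condition holds on it. The closures of the discs have a
common point.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The consistent case}\label{consistent}

\subsection{Lower bounds for the error}\label{lower}

We work in a setting that also covers the extended algorithms. Let $\cM$ be a
finite set of $q\times q$ matrices with entries in a finitely generated field
$\mathbb K\subset\R$ of transcendence degree $t$. For \eqref{err} we take
$\cM=\{P_1,\dots,P_m\}$ and $t=t(A)$. The initial error is an arbitrary real
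vector, so the arithmetic has to be applied to the minors of the products and
not to the errors themselves.

\begin{lemma}\label{minors}
{\rm(i)} If $t=0$, there is $C$ such that every nonzero minor of a product of
$s\ge1$ matrices from $\cM$ has modulus at least $\exp(-Cs)$.

{\rm(ii)} If $t=1$, there are $C$ and an infinite set $\Lambda\subset\N$ such
that, for $\ell\in\Lambda$ and $1\le s\le\ell$, every such minor has modulus
at least $\exp(-Cs\ell)$.
\end{lemma}

\begin{proof}
Put $\mathcal O=\Z$ if $t=0$. If $t=1$ put $\mathcal O=\Z[\theta]$, with
$\theta\in\mathbb K$ transcendental. Then $\mathbb K$ has a finite basis
$b_1,\dots,b_D$ over the field of fractions of $\mathcal O$. For
$\mu\in\mathbb K$ define the matrix $\rho(\mu)$ over that field by
$\mu b_i=\sum_j\rho(\mu)_{ij}b_j$. The map $\rho$ is a ring homomorphism, and
$\mu$ is an eigenvalue of $\rho(\mu)$. Choose $0\ne h\in\mathcal O$ such that
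$h\rho(\mu')$ has entries in $\mathcal O$ for every minor $\mu'$ of every
matrix in $\cM$.

Let $\mu\ne0$ be a minor of a product of $s$ matrices. By the Cauchy--Binet
formula it is a sum of at most $2^{qs}$ products of $s$ minors $\mu'$. So
$B=h^s\rho(\mu)$ is invertible and its entries are integer polynomials in
$\theta$ (constants if $t=0$). These entries and $R=\det B$ have degree at
most $cs$, and the moduli of their coefficients have sum at most $\exp(cs)$,
where $c\ge1$ does not depend on the product. As a real matrix, $B$ has the
eigenvalue $h^s\mu$. Therefore
\[
0<|R(\theta)|\le|h^s\mu|\,\|B\|^{D-1}\le\exp(c's)\,|\mu| .
\]
If $t=0$ then $|R|\ge1$, which gives (i). If $t=1$, let $\Lambda$ be the set
of integers given by Theorem~\ref{gel}. For $\ell\in\Lambda$ and $s\le\ell$
that theorem applies to $R^{\lfloor\ell/s\rfloor}$. Since
$\lfloor\ell/s\rfloor\ge\ell/(2s)$, we get $|R(\theta)|\ge\exp(-2Cs\ell)$, and
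(ii) follows.
\end{proof}

\begin{theorem}\label{barrier}
Consider sequences $z^{k+1}=M_kz^k$, with $M_k\in\cM$ and $z^0\in\R^q$, that
do not terminate.
\begin{enumerate}
\item[\rm(i)] If $t=0$, then $\|z^k\|\ge\exp(-Ck)$ for all large $k$.
\item[\rm(ii)] If $t=1$, then $\|z^k\|\ge\exp(-Ck^2)$ for infinitely many $k$.
\item[\rm(iii)] If $t=1$ and the $M_k$ are independent and identically
distributed, then almost surely every such sequence satisfies
$\|z^k\|\ge\exp(-Ck\log k)$ for infinitely many $k$.
\end{enumerate}
The constant $C$ depends only on $\cM$ and, in {\rm(iii)}, on the
distribution.
\end{theorem}

\begin{proof}
Let $\Pi_k=M_{k-1}\cdots M_0$. The kernels of the $\Pi_k$ increase, so for
large $k$ they equal a fixed subspace $\mathcal K$, and $z^0\notin\mathcal K$.
Let $d\ge1$ be its codimension. For a matrix $M$ with singular values
$\sigma_1\ge\sigma_2\ge\cdots$ put
$\vol(M)=\sigma_1\cdots\sigma_d=\|\wedge^dM\|$. This number is at least the
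modulus of every $d\times d$ minor of $M$. For large $k$,
\begin{equation}\label{vol}
\|z^k\|\ge\sigma_d(\Pi_k)\operatorname{dist}(z^0,\mathcal K)
\ge\frac{\vol(\Pi_k)}{\|\Pi_k\|^{d-1}}\operatorname{dist}(z^0,\mathcal K)
\ge\exp(-c_0k)\vol(\Pi_k),
\end{equation}
with $c_0$ depending only on $\cM$. Since $\Pi_k$ has a nonzero $d\times d$
minor, Lemma~\ref{minors} gives (i) and, with $s=\ell=k\in\Lambda$, also (ii).

For (iii) we may assume that every matrix of $\cM$ has positive probability.
Fix a product $U$ of least possible rank, with $s_0\ge1$ factors. Cut the
sequence $(M_k)$ into consecutive blocks of length $s_0$, and let
$n_1<n_2<\cdots$ be the numbers of the blocks that consist of the factors of
$U$ in order. Almost surely there are infinitely many of them. If $U=0$ every
sequence terminates. Otherwise $d=\rank U$, and every product containing $U$
has rank $d$. At the time $k=s_0n_J$ we have
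$\Pi_k=UW_{J-1}U\cdots UW_1UW_0$, where the $W_i$ are possibly empty products.
Because $\wedge^dU$ has rank one,
\begin{equation}\label{factor}
\vol(\Pi_k)=\vol(UW_0)\prod_{i=1}^{J-1}\frac{\vol(UW_iU)}{\vol(U)} .
\end{equation}
The product $UW_iU$ has $s_i=s_0(n_{i+1}-n_i+1)$ factors, and
$\sum_{i=1}^{J-1}s_i\le2k$. The $s_i$ have a common distribution with a
geometric tail. By the Borel--Cantelli lemma there is a deterministic $c_1$
such that, almost surely, $\max_{1\le i<J}s_i\le c_1\log J$ for all large $J$.

For large $\ell\in\Lambda$ take $J=\lfloor\exp(\ell/c_1)\rfloor$. Then
$s_i\le\ell$ for $1\le i<J$, and $\ell\le2c_1\log k$ because $k\ge J$. By
Lemma~\ref{minors}(ii) the product of the numerators in \eqref{factor} is at
least $\exp(-2Ck\ell)\ge\exp(-4Cc_1k\log k)$. The factor $\vol(UW_0)$ is
positive and fixed, and the denominators contribute $\exp(O(k))$. Now
\eqref{vol} gives (iii).
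\end{proof}

\begin{corollary}\label{exact}
If the entries of $A$ are algebraic, then for all real $b\in\cR(A)$ and $x^0$
the algorithms ACK, MRK and, almost surely, RK either terminate or converge
exactly linearly. If $t(A)\le1$, no control gives convergence of order $p>1$
without termination.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{barrier} with Remark~\ref{upper}.
\end{proof}

In some cases no arithmetic assumption is needed.

\begin{proposition}\label{small}
A run that does not terminate satisfies $\|e^k\|\ge q_1^k$, for some $q_1>0$
and all large $k$, in each of the following cases:
\begin{enumerate}
\item[\rm(a)] the algorithm is KT;
\item[\rm(b)] $\rank A\le2$;
\item[\rm(c)] $\rank A=3$ and the algorithm is MRK, with ties resolved by the
least index;
\item[\rm(d)] each component of the orthogonality graph is a complete graph or
a path, as is always the case for $m\le3$.
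\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $k\ge n$ the error lies in $\cR(Q^n)$, where $Q$ is invertible.

(b), (c) By \eqref{cos}, $\|e^{k+1}\|\ge\gamma\|e^k\|$ unless
$a_{i_k}\perp a_{i_{k-1}}$. In that event $e^{k+1}$ is orthogonal to both
rows. For rank at most 2 this would mean termination. For rank 3 it puts
$e^{k+1}$ on one of finitely many lines. If this happens infinitely often,
then $e^{k'}=\lambda e^{k''}$ for some $k'>k''$ and $\lambda\ne0$. The MRK rule
is invariant under scaling, so from then on the run is periodic up to the
factor $\lambda$.

(d) Different components span orthogonal subspaces, on which the iteration
acts separately. On one of them the error never vanishes, so we may assume
that the graph is connected. For a complete graph use \eqref{cos}. For a path,
number the rows along it and change their signs so that
$g_i=-\ip{a_i}{a_{i+1}}>0$, with $g_0=g_m=0$. Step $i$ acts on the vector
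$r=(\ip{e}{a_j})_j$ by a matrix $E_i$. This matrix fixes the standard basis
vectors $u_j$, $j\ne i$, and sends $u_i$ to $g_{i-1}u_{i-1}+g_iu_{i+1}$.
Replacing $i$ by $i\pm1$ in an increasing list of indices either creates a
repetition or keeps the list increasing. Hence all minors of $E_i$ lie in
$\{0,1,g_{i-1},g_i\}$. There is then no cancellation in the Cauchy--Binet
formula, and the nonzero minors of a product of $k$ factors are at least
$\gamma^k$. Apply \eqref{vol}, which uses no arithmetic, to the vectors
$r^k\ne0$, and note that $\|r^k\|\le\sqrt m\,\|e^k\|$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The almost cyclic and random algorithms}\label{ackrk}

By Proposition~\ref{small}, a superlinear example needs at least four rows and
three columns. This size suffices. We use the matrices
\begin{equation}\label{family}
A=\begin{pmatrix}1&0&0\\0&1&0\\1&1&u\\1&\sigma&v\end{pmatrix},
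\qquad u,v\in\R,\quad\sigma=\pm1 .
\end{equation}

\begin{theorem}\label{main}
{\rm(i)} Let $(\epsilon_k)$ be any sequence of positive numbers. There are a
matrix \eqref{family} with $t(A)=2$ and an almost cyclic control with
$\Gamma=8$ such that
\[
\|e^k\|\le\epsilon_k\|e^0\|
\]
for all large $k$ and all $e^0$. Almost surely the same holds for RK.

{\rm(ii)} Let $0<\omega(k)\to\infty$. There are a matrix \eqref{family} with
$t(A)=1$ and an almost cyclic control with $\Gamma=8$ such that
\[
\|e^k\|\le\exp\bigl(-k^2/\omega(k)\bigr)\|e^0\|
\]
for all large $k$ and all $e^0$. For RK, almost surely,
\[
\|e^k\|\le\exp\bigl(-k\log k/\omega(k)\bigr)\|e^0\|
\]
for all large $k$ and all $e^0$.

{\rm(iii)} For both matrices, the vectors $e^0$ from which some control
terminates form a countable union of proper subspaces. This union contains no
rational vector with nonzero third coordinate.
\end{theorem}

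We prepare the proof with three lemmas. Let $\xi=(0,0,1)^T$, so that
$P_2P_1=\xi\xi^T$. If a word $w$ ends with the index 1, then $P_w\xi$ lies in
the plane $x_1=0$. Hence
\begin{equation}\label{omega}
P_{(1,2,w,2)}=f_w\,\xi\xi^T,\qquad f_w=\ip{\xi}{P_w\xi}.
\end{equation}
We look for words with $f_w$ very small but not zero. Let $S=(4,2,3,1)$ and
$S'=(4,1,3,1)$. We have
\[
P_2P_4(0,y,z)=\frac{(-\sigma y-vz,\,0,\,2z-\sigma vy)}{2+v^2},\qquad
P_1P_3(x,0,z)=\frac{(0,\,-x-uz,\,2z-ux)}{2+u^2}.
\]
So $P_S$ acts on the plane $x_1=0$, in the coordinates $(y,z)$, by
\begin{equation}\label{T}
T=\frac1D\begin{pmatrix}\sigma(1+uv)&v-2u\\ \sigma(u-2v)&4+uv\end{pmatrix},
\quad D=(2+u^2)(2+v^2),\quad \det T=\frac{\sigma}{D}.
\end{equation}

We call a word $\Omega=(1,2,w,2)$ {\em admissible} if $w$ is a nonempty
concatenation of copies of $S$ and $S'$ in which no two copies of $S'$ are
adjacent. In a concatenation of admissible words, consecutive four-letter
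groups start 4 or 7 places apart. So the indices $1,3,4$ recur after at most 7
steps, and the index 2 recurs after at most 8. Such a control is therefore
almost cyclic with $\Gamma=8$.

\begin{lemma}\label{two}
Let $\psi:\N\to(0,\infty)$. There are a matrix \eqref{family} with
$\|A\|_F^2\le26$ and admissible words $\Omega_j$ of lengths $\ell_j$ such that
$\ell_{j+1}\ge4\ell_j$ and $0<\|P_{\Omega_j}\|\le\psi(\ell_{j+1})$.
\end{lemma}

\begin{proof}
Take $\sigma=1$ and $(u,v)$ near $(2,0)$. The matrix $\hat T=\sqrt D\,T$ has
determinant 1 and trace $(5+2uv)/\sqrt D$. This trace is close to
$5/\sqrt{12}$, so it equals $2\cos\alpha$ with $0<\alpha<\pi$. By the
Cayley--Hamilton theorem,
\[
\hat T^k=\cos k\alpha\;I+\frac{\sin k\alpha}{\sin\alpha}
(\hat T-\cos\alpha\;I).
\]
Put $\tau=3/(2\sqrt D\sin\alpha)$ and $\beta=-\arctan\tau$. The lower right
entry gives
\[
f_{S^k}=D^{-k/2}(\cos k\alpha+\tau\sin k\alpha)
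=D^{-k/2}\,\frac{\cos(k\alpha+\beta)}{\cos\beta}.
\]
At $(2,0)$ we have $\tau=3/\sqrt{23}$. Thus $\cos\beta\ge1/2$ nearby, and
$|f_{S^k}|\le|\cos(k\alpha+\beta)|$ for $k\ge1$, since $D\ge4$.

The map $(u,v)\mapsto(uv,D)$ has Jacobian $4(v^2-u^2)\ne0$. Moreover $(uv,D)$
is recovered smoothly from $(\alpha,\beta)$, by $\sqrt D=3/(2\tau\sin\alpha)$
and $5+2uv=2\sqrt D\cos\alpha$. So $(\alpha,\beta)$ covers an open set. Apply
Lemma~\ref{kh} with the function $k\mapsto\psi(4k+3)$, and take
$\Omega_j=(1,2,S^{k_j},2)$, of length $\ell_j=4k_j+3$.
\end{proof}

With one parameter, Theorem~\ref{barrier} rules out this construction. We use
instead a recursion in which each word is a prefix of the next one.

\begin{lemma}\label{one}
Let $\Phi:\N\to\N$. There are $\theta\in(1,2)$ and admissible words $\Omega_j$
of lengths $\ell_j$ such that $\ell_{j+1}\ge\max\{4\ell_j,\Phi(\ell_j)\}$ and,
for $\sigma=-1$, $u=2\theta$, $v=\theta$,
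\[
0<\|P_{\Omega_j}\|\le\exp(-\ell_{j+1}/16).
\]
Here too $\|A\|_F^2=6+5\theta^2\le26$.
\end{lemma}

\begin{proof}
For these parameters the matrix \eqref{T} is triangular. With
\[
\lambda=\frac{1+2\theta^2}{4+2\theta^2}\in\Bigl(\frac12,\frac34\Bigr),\qquad
\kappa=\frac{-3\theta}{5+4\theta^2},
\]
the matrix $(1+2\theta^2)T$ has the eigenvectors $(1,0)$ and $(\kappa,1)$,
with eigenvalues $-\lambda$ and $1$. Hence
\[
T^N(y,z)=(1+2\theta^2)^{-N}\bigl(\kappa z+(-\lambda)^N(y-\kappa z),\,z\bigr).
\]
The word $S'$ acts on the plane $x_1=0$ by the invertible matrix
\[
\frac1D\begin{pmatrix}1+4\theta^2&-2\theta\\-2\theta&2\end{pmatrix}
\begin{pmatrix}1+\theta^2&\theta\\ \theta&2\end{pmatrix},
\]
whose second row is $(-2\theta^3,\,4-2\theta^2)/D$. So if $P_w\xi=(0,y,z)$ and
$w'=(w,S^N,S')$, then $z=f_w$, and $f_{w'}$ is a positive multiple of
\begin{equation}\label{FN}
F_N=Gz-2\theta^3(-\lambda)^N(y-\kappa z),
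\end{equation}
where
\[
G=4-2\theta^2-2\theta^3\kappa=\frac{2(5-\theta^2)(2+\theta^2)}{5+4\theta^2}>0 .
\]

We construct words $w_j$, made of copies of $S$ and $S'$, and open intervals
$I_j$ containing a zero $\theta_j$ of $f_{w_j}$. We put
$\Omega_j=(1,2,w_j,2)$. Start with $w_1=S'$, $I_1=(1,2)$ and
$\theta_1=\sqrt2$.

Given $w_j$, write $P_{w_j}\xi=(0,y,z)$. Then $z(\theta_j)=0$, and
$y(\theta_j)\ne0$ because $P_{w_j}$ is invertible on the plane. The function
$z$ is rational in $\theta$. It is not identically zero, since for $\theta=0$
all the $P_i$ fix $\xi$. Choose $\theta'>\theta_j$ in $I_j$ such that
$z(\theta')\ne0$ and $y-\kappa z\ne0$ on $[\theta_j,\theta']$.

As $N\to\infty$, $F_N(\theta')$ has a nonzero limit, whereas $F_N(\theta_j)$
is nonzero and alternates in sign. So for all large $N$ of one parity, $F_N$
has a zero $\theta_{j+1}\in(\theta_j,\theta')$. By \eqref{FN},
\[
0<|z(\theta_{j+1})|\le C_j(3/4)^N,
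\]
with $C_j$ independent of $N$. Put $w_{j+1}=(w_j,S^N,S')$, so that
$\ell_{j+1}=\ell_j+4N+4$. Since $\log(4/3)>1/4$, we can take $N$ so large that
$\ell_{j+1}\ge\max\{4\ell_j,\Phi(\ell_j)\}$ and
$0<|f_{w_j}|<\exp(-\ell_{j+1}/16)$ at $\theta_{j+1}$. Let $I_{j+1}$ be an
interval around $\theta_{j+1}$, with closure in $I_j$, on which these
inequalities persist. A point $\theta$ common to all the $I_j$ has the
required properties, by \eqref{omega}.
\end{proof}

\begin{lemma}\label{count}
Let $\Omega_j$ be words of lengths $\ell_j$, with $\ell_{j+1}\ge4\ell_j$. For
a given control, let $\nu_j(k)$ be the largest number of disjoint copies of
$\Omega_j$ in $(i_{\ell_j},\dots,i_{k-1})$.

{\rm(i)} Some concatenation of the words $\Omega_j$ satisfies
$\nu_j(k)\ge k/(16\ell_j)$ for $j\ge2$ and $4\ell_j\le k\le4\ell_{j+1}$.

{\rm(ii)} Let the indices be independent and identically distributed, each
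with probability at least $p$, where $0<p\le1/2$. Then almost surely
$\nu_j(k)\ge kp^{\ell_j}/(4\ell_j)$ for all large $j$ and all
$k\ge p^{-3\ell_j}$.
\end{lemma}

\begin{proof}
(i) For $j=1,2,\dots$ repeat $\Omega_j$ until the total length is at least
$\ell_{j+1}$. For $j\ge2$ the repetitions of $\Omega_j$ begin at a time in
$[\ell_j,2\ell_j]$. The number $k'=\min\{k,\ell_{j+1}\}$ is at least $4\ell_j$
and at least $k/4$. Hence
$\nu_j(k)\ge k'/\ell_j-3\ge k'/(4\ell_j)\ge k/(16\ell_j)$.

(ii) Write $\ell=\ell_j$ and cut $(i_\ell,i_{\ell+1},\dots)$ into blocks of
length $\ell$. They equal $\Omega_j$ independently, with probability at least
$p^\ell$. By Chernoff's inequality, the probability that fewer than
$sp^\ell/2$ of the first $s$ blocks do so is at most $\exp(-sp^\ell/8)$. The
sum over $s\ge p^{-2\ell}$ is at most $16p^{-\ell}\exp(-p^{-\ell}/8)$, which is
summable in $j$. Apply the Borel--Cantelli lemma, and note that for
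$k\ge p^{-3\ell}$ there are
$\lfloor k/\ell\rfloor-1\ge k/(2\ell)\ge p^{-2\ell}$ complete blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We use the control of Lemma~\ref{count}(i), and for RK we take $p=1/26$.
Projections have norm at most one, so
\begin{equation}\label{prod}
\|P_{i_{k-1}}\cdots P_{i_{k_0}}\|\le\|P_{\Omega_j}\|^{\nu_j(k)}
\qquad\text{whenever }k_0\le\ell_j<k .
\end{equation}

(i) We may assume that $(\epsilon_k)$ decreases and
$\epsilon_k\le\exp(-k^3)$. Apply Lemma~\ref{two} with
$\psi(\ell)=\epsilon_{26^{3\ell}}$. For the almost cyclic control, every large
$k$ lies in an interval $[4\ell_j,4\ell_{j+1}]$. For RK we use the intervals
$[26^{3\ell_j},26^{3\ell_{j+1}}]$. In both cases $\nu_j(k)\ge1$ by
Lemma~\ref{count}, and the right side of \eqref{prod} is at most
$\psi(\ell_{j+1})\le\epsilon_k$.

By \eqref{omega}, the almost cyclic run from $e^0=\xi$ is at a nonzero
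multiple of $\xi$ at the end of each word. It therefore does not terminate,
and Theorem~\ref{barrier} excludes $t(A)\le1$. So $u$ and $v$ are
algebraically independent.

(ii) We may assume $\omega(k)\le\sqrt k$. As $\ell'\to\infty$, the left sides
of
\[
\max_{1\le k\le4\ell'}\frac{k}{\omega(k)}\le\frac{\ell'}{256\,\ell},\qquad
\max_{1\le k\le26^{3\ell'}}\frac{\log k}{\omega(k)}
\le\frac{p^\ell\ell'}{64\,\ell}
\]
are $o(\ell')$. Hence there is $\Phi$ such that both inequalities hold for
$\ell'\ge\Phi(\ell)$. Apply Lemma~\ref{one} with this $\Phi$. On the same
intervals as in (i), the right side of \eqref{prod} is at most
$\exp(-k\ell_{j+1}/(256\ell_j))$ for the almost cyclic control, and at most
$\exp(-kp^{\ell_j}\ell_{j+1}/(64\ell_j))$ for RK. This gives the two bounds.
The run from $\xi$ again does not terminate, so $\theta$ is transcendental by
Theorem~\ref{barrier}(i).

(iii) Let $w$ be any word and let $e^0\in\Q^3$ have a nonzero third
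coordinate. Then $\ip{\xi}{P_we^0}$ is a rational function over $\Q$ of
$(u,v)$, respectively of $\theta$. When the parameters are zero its value is
$\ip{\xi}{e^0}\ne0$. By algebraic independence it is also nonzero at our
parameters. So $e^0$ lies in none of the countably many subspaces $\cN(P_w)$,
and these are proper.
\end{proof}

\begin{corollary}\label{order}
There is a $4\times3$ system on which, for almost every $x^0$, the algorithm
RK almost surely converges with order at least $p$ for every $p>1$ and does
not terminate. The same holds for ACK with a suitable control.
\end{corollary}

\begin{proof}
Take $\epsilon_k=\exp(-k!)$ in Theorem~\ref{main}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The maximal residual algorithm}\label{mrk}

The preceding examples return infinitely often to one line, which would make
MRK periodic. We replace the line by a plane, and let the direction of the
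error in this plane encode the future control. By Proposition~\ref{small},
four columns are necessary.

\begin{theorem}\label{greedy}
Let $(\epsilon_k)$ be any sequence of positive numbers. There is a $5\times4$
matrix $A$ with unit rows and $t(A)\le2$ that has the following property. For
every $b\in\cR(A)$ there is $x^0$ from which MRK meets no ties and
\[
0<\|e^k\|\le\epsilon_k,\qquad k\ge0 .
\]
\end{theorem}

\begin{proof}
We may assume that $(\epsilon_k)$ decreases and $\epsilon_0\le1$.

{\em Step 1: four rows that MRK visits cyclically.}
For $0\le g\le1/50$ let $a_1,\dots,a_4\in\R^4$ be unit vectors with
\[
\ip{a_i}{a_{i+1}}=g,\qquad\ip{a_i}{a_{i+2}}=\tfrac12 ,
\]
where the indices of these four rows are read modulo 4. Their Gram matrix has
the eigenvalues $\frac32\pm2g,\frac12,\frac12$. We take the rows of its
Cholesky factor, which are analytic in $g$ and algebraic over $\Q(g)$. The
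fifth row will be a unit vector with
\begin{equation}\label{a5}
|\ip{a_5}{a_i}|<\tfrac9{10}\quad(1\le i\le4),\qquad
|\ip{a_5}{a_3}|>\tfrac12 .
\end{equation}
Let $g>0$. For $1\le i\le4$ put $L_i=a_i^\perp$ and
\[
\mathcal C_i=\{e\in L_i:\ |\ip{e}{a_{i-1}}|\ge\|e\|/4>0\}.
\]
The map $P_i:L_{i-1}\to L_i$ is bijective, and the preimage of $e$ is
$e'=e-g^{-1}\ip{e}{a_{i-1}}a_i$. If $e\in\mathcal C_i$, then $e'$ is a nonzero
multiple of $a_i+\delta$, with $\delta\perp a_i$ and $\|\delta\|\le4g$. We
have $\frac12-4g\ge\frac14(1+4g)$ and $\frac9{10}+4g<1$. Therefore
\begin{equation}\label{back}
\begin{gathered}
\text{if $e\in\mathcal C_i$, then $e'\in\mathcal C_{i-1}$, and}\\
\text{$i$ is the unique index of maximal residual at $e'$.}
\end{gathered}
\end{equation}

{\em Step 2: the sweep.}
Put $L=L_4$, and let $T$ now denote the restriction of $P_4P_3P_2P_1$ to $L$.
Let $O$ be the orthogonal map with $Oa_i=a_{i+1}$, and $K=O^{-1}P_1:L\to L$.
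Since $P_{i+1}=OP_iO^{-1}$ and $O^4=I$, we have $T=K^4$. In the coordinates
$r_i=\ip{e}{a_i}$,
\[
K(r_1,r_2,r_3)=(r_2-gr_1,\ r_3-\tfrac12r_1,\ -gr_1).
\]
The characteristic polynomial is $X^3+gX^2+\frac12X+g$. At $g=0$ its roots
$0$ and $\pm\mathrm i/\sqrt2$ are simple, and $Ka_1=0$. For small $g$ there is
thus a real unit eigenvector $v$, analytic in $g$, with $v=a_1$ at $g=0$. The
other two eigenvalues are $\zeta=\mathrm i/\sqrt2+g/2+O(g^2)$ and its
conjugate. In particular $|\zeta|<1$, and
\[
\alpha=2\pi-4\arg\zeta=2\sqrt2\,g+O(g^2)
\]
has nonzero derivative for small $g$.

Let $E=L\cap v^\perp$, and write $\bar e$ for the orthogonal projection of
$e\in L$ onto the plane $E$. As $v$ is an eigenvector,
$\overline{Ke}=\bar K\bar e$ for an operator $\bar K$ on $E$ with the two
nonreal eigenvalues. We can write
$\bar K=(\operatorname{Re}\zeta)I+(\operatorname{Im}\zeta)J$, with $J^2=-I$
and $\operatorname{tr}J=0$. Then
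\begin{equation}\label{rot}
\overline{T^{-k}e}=\bar K^{-4k}\bar e
=|\zeta|^{-4k}(\cos k\alpha\;I+\sin k\alpha\;J)\,\bar e .
\end{equation}
The adjoint of $K$ is $P_4O$. It leaves $E$ invariant, its restriction to $E$
is the adjoint of $\bar K$, and $\|P_4Oe\|^2=\|e\|^2-\ip{e}{a_3}^2$. Since $E$
contains a nonzero vector orthogonal to $a_3$, we get $\|\bar K\|=1$. If $J$
were skew-symmetric we would have $\|\bar K\|=|\zeta|<1$. So $\ip{a}{Ja}$ is a
nonzero quadratic form of trace zero, and it is constant on no arc of the unit
circle of $E$.

{\em Step 3: the fifth row.}
We take $a_5$ on the unit circle of $E$. At $g=0$ the vector
$(2a_3-a_1)/\sqrt3$ lies on this circle, and its scalar products with
$a_1,\dots,a_4$ are $0,0,\sqrt3/2,0$. So for small $g>0$ an open arc of the
circle satisfies \eqref{a5}. Let $a'\in E$ be a unit vector orthogonal to
$a_5$, and put
\[
\tau=\ip{a_5}{Ja_5},\qquad\tau'=\ip{a_5}{Ja'},\qquad\beta=-\arctan\tau .
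\]
Here $\tau'\ne0$, because $J$ has no real eigenvector. The angle $\alpha$
depends only on $g$. By Step 2, the map $(g,a_5)\mapsto(\alpha,\beta)$ is
therefore a local diffeomorphism near some pair with $g>0$ satisfying
\eqref{a5}. We restrict to a small compact neighbourhood of this pair. On it
$\|T^{-1}\|$, $1/|\tau'|$ and $1/\cos\beta$ are bounded. Moreover
\[
\sin k\alpha=\sin(k\alpha+\beta)\cos\beta-\cos(k\alpha+\beta)\sin\beta .
\]
Hence there are constants $\delta_0>0$ and $B\ge1$, valid on the whole
neighbourhood, such that $\|T^{-1}\|\le B$ and, whenever
$|\cos(k\alpha+\beta)|\le\delta_0$, the number
\[
s_k=-\frac{\cos(k\alpha+\beta)}{\tau'\cos\beta\,\sin k\alpha}
\]
is defined and $|s_k|\le B|\cos(k\alpha+\beta)|$. We now fix $g$, $a_5$ and
the integers $k_j$ by Lemma~\ref{kh}, with
$\psi(k)=\min\{\delta_0,\ \epsilon_{6k}/(40B^{k+1})\}$. The row $a_5$ lies on
a circle defined over the algebraic closure of $\Q(g)$, so $t(A)\le2$.

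{\em Step 4: the initial error.}
The plane $W=L\cap a_5^\perp$ is spanned by $v$ and $a'$. For $z\in W$ and
$\eta\in\R$, formula \eqref{rot} gives
\[
|\zeta|^{4k}\ip{a_5}{T^{-k}(a_5+\eta z)}
=\frac{\cos(k\alpha+\beta)}{\cos\beta}+\eta\,\ip{z}{a'}\,\tau'\sin k\alpha .
\]
So $T^{-k_j}(a_5+\eta z)\in W$ when $\eta\ip{z}{a'}=s_{k_j}$. Consider the
nonempty compact sets
\[
X_j=\{z\in W:\ \|z\|=1,\ |\ip{z}{a'}|\ge\tfrac12B^{-k_j}\}.
\]
For $z\in X_{j+1}$ put $\eta_j(z)=s_{k_j}/\ip{z}{a'}$ and
$y_j(z)=a_5+\eta_j(z)z$. By the choice of $\psi$,
\begin{equation}\label{eta}
0<|\eta_j(z)|\le\epsilon_{6k_{j+1}}/20\le1/20 .
\end{equation}
The vector $T^{-k_j}y_j(z)$ lies in $W$ and has norm at most $2B^{k_j}$. Its
projection onto $E$ is a multiple of $a'$. This projection has norm at least
1, because $\|\bar K\|=1$ and $\|\overline{y_j(z)}\|\ge1$. Normalizing
$T^{-k_j}y_j(z)$ therefore defines a continuous map $H_j:X_{j+1}\to X_j$. An
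inverse limit of nonempty compact sets is nonempty, so there are $z_j\in X_j$
with $z_j=H_j(z_{j+1})$ for all $j$.

{\em Step 5: the run.}
Write $\eta_j=\eta_j(z_{j+1})$ and $y_j=a_5+\eta_jz_{j+1}$. By \eqref{a5} and
\eqref{eta}, $y_j\in\mathcal C_4$. Apply \eqref{back} $4k_j$ times. It shows
that from a nonzero multiple of $z_j$, MRK selects the word $(1,2,3,4)^{k_j}$
without ties and arrives at a nonzero multiple $cy_j$. At $y_j$ the fifth
residual is 1 and the others are less than $\frac9{10}+\frac1{20}$. So the
next index is 5, and the next error is $c\eta_jz_{j+1}\ne0$.

Let $n_j=\sum_{i\le j}(4k_i+1)\le6k_j$ and start from
$e^0=\epsilon_{n_1}z_1$. By induction the run has no ties and does not
terminate. The norms of the errors do not increase, so the bound holds for
$k\le n_1$. Also $|c|\le\|cy_j\|\le1$. For $n_j\le k\le n_{j+1}$ we obtain
$\|e^k\|\le|\eta_j|\le\epsilon_{6k_{j+1}}\le\epsilon_k$.
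\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The inconsistent case}\label{inconsistent}

Let $A$ also have nonzero columns $A^j$, and let $\hat b=b+r$ with
$b\in\cR(A)$ and $r\in\cN(A^T)$. The extended algorithms \cite{pp,zf} start
from $x^0$ and $y^0=\hat b$, and compute
\begin{align*}
y^{k+1}&=y^k-\frac{\ip{y^k}{A^{j_k}}}{\|A^{j_k}\|^2}A^{j_k},\\
x^{k+1}&=x^k-\frac{\ip{x^k}{A_{i_k}}-\hat b_{i_k}+y^{k+1}_{i_k}}
{\|A_{i_k}\|^2}A_{i_k}.
\end{align*}
Both controls are almost cyclic in ACEK and of maximal residual type in MREK.
In REK they are random and independent, with probabilities proportional to the
squared norms. Let $x^*$ be the least squares solution nearest to $x^0$, and
let $z^k=(x^k-x^*,\,y^k-r)$ be the joint error.

\begin{theorem}\label{ext}
{\rm(i)} With $t=t(A)$, parts {\rm(i)} and {\rm(ii)} of Theorem~\ref{barrier}
hold for the joint error under all controls, and part {\rm(iii)} holds for
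REK.

{\rm(ii)} For each matrix of Theorem~\ref{main} there is a $4\times3$ matrix
of the same transcendence degree with the following property. For every
$\hat b\in\R^4$ and almost every $x^0$, the error $x^k-x^*$ never vanishes. Up
to a factor independent of $k$, it satisfies the almost cyclic bound of that
theorem for ACEK with suitable controls, and almost surely the random bound
for REK.

{\rm(iii)} For the matrix of Theorem~\ref{greedy} and any
$\hat b\in\cN(A^T)$, the error bounds of that theorem hold for MREK.
\end{theorem}

\begin{proof}
(i) The vector $y^{k+1}-r$ is the projection of $y^k-r$ onto
$(A^{j_k})^\perp$, and
\[
x^{k+1}-x^*=P_{i_k}(x^k-x^*)-\frac{(y^{k+1}-r)_{i_k}}{\|A_{i_k}\|^2}A_{i_k}.
\]
So $z^{k+1}=M_kz^k$, where $M_k$ is one of $mn$ matrices with entries in the
field generated by the entries of $A$.

(ii) Let $A$ be a matrix from Theorem~\ref{main}. Choose an orthogonal matrix
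$V$, algebraic over the field of $A$, such that $V^TA^TAV$ is diagonal. The
matrix $AV$ has orthogonal nonzero columns. Its rows have the same norms as
those of $A$, and its row projections are $V^TP_iV$. We have $t(AV)\le t(A)$,
with equality because $2+u^2$ and $2+v^2$ are squared row norms of $AV$.

Since the columns are orthogonal, $y^k=r$ from the first time $k_0$ at which
each column has been used. For ACEK we take the cyclic column control and the
row control of Theorem~\ref{main}. For REK, $k_0$ is almost surely finite.
After time $k_0$ the error $x^k-x^*$ is only multiplied by row projections.
The bounds follow from \eqref{prod}, as in the proof of Theorem~\ref{main}.
Finally, for each finite sequence of index pairs, $x^k-x^*$ is an affine
function of $x^0$ with linear part $V^TP_wV\ne0$. It vanishes only on a null
set, and there are countably many such sequences.

(iii) Here $y^k=\hat b$ for all $k$, so the $x$-iteration is MRK for $Ax=0$.
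\end{proof}

In EKT the joint error is multiplied by one fixed matrix in every iteration.
As in Proposition~\ref{small}(a), it cannot converge superlinearly without
terminating.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Final comments}\label{final}

\noindent{\bf 5.1} The fast convergence in our examples comes from occasional
very large drops of the error. It cannot be spread over all the steps. Indeed,
suppose that $\|e^{k+1}\|<\gamma\|e^k\|$ for $\rank A$ consecutive values of
$k$. By \eqref{cos} and induction, the rows used in these steps are mutually
orthogonal, so the run terminates. Hence the quotients $\|e^{k+1}\|/\|e^k\|$
of a nonterminating run never tend to zero.

\medskip
\noindent{\bf 5.2} Mean square estimates cannot detect the behaviour in
Corollary~\ref{order}. If $p_i$ is the probability of row $i$, the event that
only this row is drawn gives $\mathbb E\|e^k\|^2\ge p_i^k\|P_ie^0\|^2$. So on
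our matrices RK is exactly linear in mean square for every $e^0\ne0$, while
almost all its runs are as fast as prescribed.

\medskip
\noindent{\bf 5.3} Several questions remain open. We do not know whether
Theorem~\ref{main}(ii) holds with a bounded function $\omega$. For MRK we have
not determined the best speed when $t(A)=1$, nor whether superlinear
convergence without termination can occur for a set of initial approximations
of positive measure. It would also be interesting to know whether
Proposition~\ref{small}(d) lists all the orthogonality graphs that exclude
such convergence.

\medskip
\noindent{\bf 5.4} The examples do not provide a practical acceleration. A
matrix stored in floating point format is rational. For such a matrix
Corollary~\ref{exact} shows that, in exact arithmetic and apart from finite
termination, the known ``at least linear'' rates of ACK, MRK and RK are
exactly linear.

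\end{document}
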